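\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xin}{x_{\mathrm{init}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hamilton-Jacobi-Bellman PDEs, controlled diffusions and measures on path space: a short proof of the connections}
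\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of N\"usken and Richter states that a classical solution of a Hamilton-Jacobi-Bellman equation with quadratic nonlinearity solves four further problems: optimal control, a forward-backward SDE, conditioning on path space and zero-variance importance sampling. It also contains a converse. We prove the entire statement in about a page, using only It\^o calculus and the well-posedness of the underlying SDE. The proof rests on one criterion: a control generates the target measure exactly when the terminal residual of the backward SDE is constant, and this may be checked along any forward dynamics. The same criterion replaces the longest computation in their analysis of gradient estimators by the differentiation of a single It\^o integral.
\end{abstract}

\section{Introduction}

Hamilton-Jacobi-Bellman equations (HJB-PDEs) with a quadratic nonlinearity connect stochastic control with backward SDEs and with the simulation of rare events \cite{FS,HKNR,HRSZ,TK}. The common object is a controlled diffusion
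\begin{equation}\label{eq:SDE}
\dd X^u_s=(b+\sigma u)(X^u_s,s)\,\dd s+\sigma(X^u_s,s)\,\dd W_s,\qquad X^u_0=\xin ,
\end{equation}
and each of these subjects has its own notion of a best control $u$. N\"usken and Richter show in \cite[Theorem 2.2]{NR} that the solution of the PDE provides a control that is best in every one of these senses. This is the only theorem of their article, and their loss functions for high-dimensional PDEs are built on it.

Their proof treats the assertions one at a time. Optimality is quoted from a verification theorem, the zero-variance property is quoted from \cite{HRSZ}, and the path measure is identified through Novikov's condition and Girsanov's theorem. The converse is left to the reader. It concerns controls that may be unbounded, for which the change of measure in \cite[Lemma A.1]{NR} calls on Bene\v{s}' theorem and on a likelihood formula from the literature.

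We proceed in the opposite order. We first prove the converse, adding optimality to its conclusions. The direct statement then takes one application of It\^o's formula along the uncontrolled process, and this is the only place where the PDE is used.

\subsection{Contributions and overview}

\begin{enumerate}
\item We prove both parts of \cite[Theorem 2.2]{NR} under the original hypotheses. No verification theorem, Cole-Hopf transform, Feynman-Kac formula or variational principle is used, and neither is the criterion of Novikov or Bene\v{s}. The one change of measure that we need is proved in the text.
\item We derive from the same identity the behaviour of gradient estimators at the optimal control \cite[Proposition 5.3]{NR}. For the relative entropy loss the original proof differentiates the PDE and passes through third derivatives of its solution. Ours needs neither step.
\end{enumerate}

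The ingredients are classical, and the saving comes from the order in which they are used. Section \ref{sec:problems} states the theorem. Section \ref{sec:proof} proves it and then attributes the ingredients and compares with earlier proofs. Section \ref{sec:losses} treats the loss functions of \cite{NR}, with two proofs placed in the appendix; the theorem does not depend on that material.

\section{Optimal control, path measures and HJB-PDEs: five problems and their connections}
\label{sec:problems}

Fix $T>0$, $\xin\in\R^d$ and a $d$-dimensional Brownian motion $W$ on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\Theta)$ with the usual conditions. We adopt the hypotheses of \cite{NR}.

\begin{assumption}[Coefficients and costs]
The functions $b$, $\sigma$, $f$ on $\R^d\times[0,T]$, with values in $\R^d$, $\R^{d\times d}$, $[0,\infty)$, and the function $g:\R^d\to\R$ are of class $C^1$. The spatial derivatives of $\sigma$ are bounded, $|b(x,s)|\le C(1+|x|)$, and $c_1 I\le\sigma\sigma^\top\le c_2 I$ with $c_1>0$.
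\end{assumption}

A \emph{control} is a continuous map $u:\R^d\times[0,T]\to\R^d$ that is locally Lipschitz and of at most linear growth in $x$, uniformly in time. We write $\P^u$ for the law of $X^u$ on $C([0,T];\R^d)$, and put $X=X^0$, $\P=\P^0$. Besides It\^o calculus, we take for granted only the well-posedness of \eqref{eq:SDE}, in the following form \cite[Chapter IV, \S\S1--3]{IW}:
\begin{itemize}
\item[(W)] For each control there is a unique strong solution, $\sup_s|X^u_s|$ has moments of all orders, and every weak solution has law $\P^u$. If two controls agree for $|x|\le n$, their solutions agree until they leave $\{|x|<n\}$.
\end{itemize}
Integrals without limits extend over $[0,T]$.

\subsection{Optimal control}

The work of a path, the sample cost of a control and its expected cost are
\[
\cW(X)=\int f(X_s,s)\,\dd s+g(X_T),\qquad
C^u=\cW(X^u)+\frac12\int|u(X^u_s,s)|^2\,\dd s,\qquad J(u)=\E[C^u].
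\]

\begin{problem}[Optimal control]\label{p:control}
Minimise $J$ over all controls.
\end{problem}

\begin{problem}[HJB-PDE]\label{p:HJB}
With $L=\frac12\sigma\sigma^\top\!:\!\nabla^2+b\cdot\nabla$, solve
\begin{equation}\label{eq:HJB}
(\partial_t+L)V-\tfrac12|\sigma^\top\nabla V|^2+f=0\quad\text{on }\R^d\times[0,T),\qquad V(\cdot,T)=g .
\end{equation}
\end{problem}

\begin{problem}[Forward-backward SDE]\label{p:FBSDE}
Find progressively measurable $(Y,Z)$ with $Y_T=g(X_T)$ almost surely and
\begin{equation}\label{eq:BSDE}
\dd Y_s=\big(-f(X_s,s)+\tfrac12|Z_s|^2\big)\,\dd s+Z_s\cdot\dd W_s .
\end{equation}
\end{problem}

\subsection{Conditioning and sampling}

As in \cite{NR}, we assume that $\cZ=\E[e^{-\cW(X)}]$ is finite and define the target measure $\Q$ by $\dd\Q/\dd\P=e^{-\cW}/\cZ$.

\begin{problem}[Conditioning]\label{p:cond}
Find a control $u$ with $\P^u=\Q$.
\end{problem}

\begin{problem}[Variance minimisation]\label{p:var}
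Minimise over all controls the variance of the importance sampling estimator
\[
I^u=e^{-\cW(X^u)}\,\frac{\dd\P}{\dd\P^u}(X^u).
\]
\end{problem}

The existence of the last density is part of Lemma \ref{lem:density} below.

\begin{theorem}[{Connections and equivalences, \cite[Theorem 2.2]{NR}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Suppose that $V\in C_b^{2,1}(\R^d\times[0,T])$ solves Problem \ref{p:HJB}, and put $u^*=-\sigma^\top\nabla V$. Then
\begin{enumerate}
\item $u^*$ solves Problem \ref{p:control};
\item $Y_s=V(X_s,s)$ and $Z_s=(\sigma^\top\nabla V)(X_s,s)$ solve Problem \ref{p:FBSDE};
\item $u^*$ solves Problem \ref{p:cond};
\item $I^{u^*}$ is almost surely constant, so that $u^*$ solves Problem \ref{p:var} with variance zero.
\end{enumerate}
Moreover, $J(u^*)=V(\xin,0)=Y_0=-\log\cZ$.
\item Suppose instead that $u^*$ is any control with $\P^{u^*}=\Q$. Then \textup{(d)} holds, and the process $Y$ defined by \eqref{eq:BSDE} with $Y_0=-\log\cZ$ and $Z_s=-u^*(X_s,s)$ satisfies $Y_T=g(X_T)$ almost surely. In addition, \textup{(a)} holds and $J(u^*)=-\log\cZ$.
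\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]
The last sentence of part 2 is an addition. The controls in \cite{NR} are those of ours that are $C^1$. We use the larger class because it always contains $-\sigma^\top\nabla V$, whose differentiability in time is not among the hypotheses. Optimality against the larger class implies optimality against the smaller one. Finally, \cite{NR} poses Problems \ref{p:control} and \ref{p:FBSDE} from an arbitrary initial time $t$. This case is covered by applying the theorem on $[t,T]$, since $-\sigma^\top\nabla V$ does not depend on the initial data.
\end{remark}

\section{The terminal residual as a density on path space}
\label{sec:proof}

\subsection{A criterion for conditioning}

\begin{definition}[Residual]
The \emph{residual} of a control $u$ along a control $v$ is
\begin{equation}\label{eq:residual}
\Delta^{u,v}=\cW(X^v)+\int u\cdot\dd W_s+\int\big(u\cdot v-\tfrac12|u|^2\big)\,\dd s ,
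\end{equation}
with all integrands evaluated at $(X^v_s,s)$.
\end{definition}

To explain the name, integrate \eqref{eq:BSDE} with $Z_s=-u(X_s,s)$. The result is
\begin{equation}\label{eq:terminal}
g(X_T)-Y_T=\Delta^{u,0}-Y_0 .
\end{equation}

\begin{lemma}[Residuals are log-densities]\label{lem:density}
For all controls $u$ and $v$, the measures $\P^u$, $\P^v$ and $\Q$ are equivalent, and almost surely
\begin{equation}\label{eq:density}
\frac{\dd\P^u}{\dd\P^v}(X^v)=e^{\Delta^{u,v}-\Delta^{v,v}},\qquad
\frac{\dd\P^u}{\dd\Q}(X^v)=\cZ\,e^{\Delta^{u,v}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta_s=(u-v)(X^v_s,s)$ and $\cE_t(\alpha)=\exp\big(\int_0^t\alpha\cdot\dd W_s-\frac12\int_0^t\alpha\cdot\alpha\,\dd s\big)$, with the dot product extended bilinearly to $\mathbb C^d$. Then $e^{\Delta^{u,v}-\Delta^{v,v}}=\cE_T(\theta)$. We claim that, for all Borel sets $A$ of paths,
\begin{equation}\label{eq:claim}
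\P^u(A)=\E\big[\mathbf 1_A(X^v)\,\cE_T(\theta)\big].
\end{equation}

Let $u-v$ be bounded. For bounded $\alpha$ the process $\cE(\alpha)$ is a martingale, because $\dd\cE=\cE\,\alpha\cdot\dd W$ and Gronwall's lemma bounds the second moments of its stopped versions. With $B_t=W_t-\int_0^t\theta_s\,\dd s$ we have
\[
\cE_t(\theta)\,e^{i\xi\cdot B_t+|\xi|^2t/2}=\cE_t(\theta+i\xi),\qquad\xi\in\R^d .
\]
Under the probability $\cE_T(\theta)\,\dd\Theta$, each $e^{i\xi\cdot B_t+|\xi|^2t/2}$ is therefore a martingale, which means that $B$ is a Brownian motion. Since $\dd X^v=(b+\sigma u)\,\dd s+\sigma\,\dd B$, the claim follows from (W).

In general, choose $\chi\in C_c^\infty(\R^d)$ equal to $1$ for $|x|\le n$. If all paths in $A$ stay in $\{|x|<n\}$, replacing $u$ by $v+\chi(u-v)$ changes neither side of \eqref{eq:claim}, so the bounded case applies. Every continuous path is bounded, and monotone convergence in $n$ gives \eqref{eq:claim} for all $A$.

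As $\dd W=\sigma^{-1}(\dd X^v-(b+\sigma v)\,\dd s)$, the positive variable $\cE_T(\theta)$ is almost surely a Borel function of $X^v$. Hence \eqref{eq:claim} gives the equivalence and the first formula. For $u=0$, where $\Delta^{0,v}=\cW(X^v)$, that formula yields $(\dd\Q/\dd\P^v)(X^v)=e^{-\Delta^{v,v}}/\cZ$. Division gives the second formula.
\end{proof}

The law of $X^v$ is equivalent to $\Q$, and a constant density between probability measures equals one. The second formula in \eqref{eq:density} thus gives, for any controls $u,v$ and any $c\in\R$,
\begin{equation}\label{eq:criterion}
\boxed{\ \Delta^{u,v}=c\ \text{ almost surely}\quad\Longleftrightarrow\quad\P^u=\Q\ \text{ and }\ c=-\log\cZ .\ }
\end{equation}
The right-hand side does not involve $v$. Constancy can therefore be checked along one dynamics and then used along all others.

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
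\emph{Part 2.} By \eqref{eq:criterion}, $\Delta^{u^*,v}=-\log\cZ$ for every $v$. For $v=0$ this is the terminal condition, by \eqref{eq:terminal}. For $v=u^*$ it is (d), because $I^{u^*}=e^{-\Delta^{u^*,u^*}}$ by \eqref{eq:density}. For general $v$, completing the square in \eqref{eq:residual} turns it into
\begin{equation}\label{eq:cost}
C^v=-\log\cZ-\int u^*(X^v_s,s)\cdot\dd W_s+\frac12\int|v-u^*|^2(X^v_s,s)\,\dd s .
\end{equation}
By (W) and linear growth, both integrals are integrable and the first has mean zero. Hence $J(v)\ge-\log\cZ=J(u^*)$, which is (a).

\emph{Part 1.} It\^o's formula and \eqref{eq:HJB} give
\[
\dd V(X_s,s)=\big(-f+\tfrac12|\sigma^\top\nabla V|^2\big)(X_s,s)\,\dd s+(\sigma^\top\nabla V)(X_s,s)\cdot\dd W_s,\qquad V(X_T,T)=g(X_T),
\]
which is (b). By \eqref{eq:terminal}, $\Delta^{u^*,0}=Y_0=V(\xin,0)$ is constant.\footnote{Thus $e^{-\cW(X)}=e^{-V(\xin,0)}(\dd\P^{u^*}/\dd\P)(X)$, so in part 1 the finiteness of $\cZ$ is automatic, for all initial data.} Now \eqref{eq:criterion} gives (c) and $V(\xin,0)=-\log\cZ$, and part 2 gives the rest.
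\end{proof}

\begin{remark}[Extensions]
Part 1 used only that $V\in C^{2,1}$ and that $\sigma^\top\nabla V$ grows at most linearly, so the linear-quadratic problem is included. The criterion also gives two more converses. If $I^u$ is constant, or if Problem \ref{p:FBSDE} has a solution with $Z_s=-u(X_s,s)$ and deterministic $Y_0$, then $\P^u=\Q$.
\end{remark}

\subsection{Previous work}

The residual is the variable $g(X^v_T)-\widetilde Y^{u,v}_T$ of \cite{NR}, and the second formula in \eqref{eq:density} appears in substance in the proof of their Proposition 3.10. There it comes after the theorem, relies on their Lemma A.1, and serves to represent loss functions. It plays the same role in the recent work \cite{HSAW}. Both devices in our proof of Lemma \ref{lem:density}, exponential martingales for a bounded drift and truncation for an unbounded one, are standard in the theory of the Cameron-Martin-Girsanov formula \cite{LS,SV}.

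Closest to our argument is that of Hartmann, Kebiri, Neureither and Richter \cite[Propositions III.1 and III.2]{HKNR}. For an exit time problem they show that the residual of the optimal control is constant along every forward drift. They take the optimality of that control and the value of the constant from a separate control theorem, whereas here both are consequences of constancy.

Parts of Theorem \ref{thm:main} have other short proofs. Thijssen and Kappen \cite[Lemma 4, Corollaries 8 and 9]{TK} obtain (d) and $V=-\log\cZ$ from the Cole-Hopf transform and the product rule, leaving regularity conditions aside. Completing the square as in \eqref{eq:cost} is the classical verification argument; see \cite[Theorem A.5]{BRU} for a self-contained version. Both of these proofs start from a solution of the PDE, which part 2 does not provide. Raginsky \cite[Theorem 1]{Rag}, following Mitter and Newton \cite{MN}, reaches (a) and (c) through Novikov's condition, Girsanov's theorem and uniqueness in the Gibbs variational principle. His hypotheses are different, and he also constructs $V$.

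We claim no improvement for (a) or (b) in isolation, since each already follows from one use of It\^o's formula. The simplification concerns the theorem as a whole: Lemma \ref{lem:density}, whose density is needed even to pose Problem \ref{p:var}, does the work of these separate arguments and of the converse.

\section{Loss functions and the variance of estimators}
\label{sec:losses}

Let $V$ and $u^*$ be as in part 1 of Theorem \ref{thm:main}, and let $\phi\in C_b^1(\R^d\times[0,T];\R^d)$. In our notation, the five estimators of \cite[Section 3.3]{NR} are the following statistics of $N$ independent trajectories, with $N\ge2$ for sample variances.
\begin{center}
\begin{tabular}{ll}
relative entropy & sample mean of $C^u$\\
cross-entropy & sample mean of $(\cW(X^v)-\Delta^{u,v})\,e^{-\Delta^{v,v}}$\\
variance & sample variance of $e^{-\Delta^{u,v}}$\\
log-variance & sample variance of $\Delta^{u,v}$\\
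moment & sample mean of $(\Delta^{u,v}-y_0)^2$, where $y_0\in\R$
\end{tabular}
\end{center}
We write $\partial_\phi$ for the derivative at $\varepsilon=0$ along $u+\varepsilon\phi$, with $v$ held fixed. The residual is quadratic in its first argument:
\begin{equation}\label{eq:expansion}
\Delta^{u+\varepsilon\phi,v}=\Delta^{u,v}+\varepsilon G-\frac{\varepsilon^2}{2}\int|\phi|^2\,\dd s,\qquad
G=\int\phi\cdot\dd W_s+\int\phi\cdot(v-u)\,\dd s .
\end{equation}

\subsection{Robustness at the optimal control}

An estimator is \emph{robust at $u^*$} if its derivative $\partial_\phi$ at $u=u^*$ has variance zero for every $\phi$.

The relative entropy estimator also depends on $u$ through the trajectories. As in \cite{NR}, we therefore use that SDEs are differentiable in a parameter:
\begin{equation}\label{eq:tangent}
\varepsilon^{-1}\big(X_s^{u^*+\varepsilon\phi}-X_s^{u^*}\big)\longrightarrow A_s\quad\text{in probability, uniformly in }s,
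\end{equation}
where $A_0=0$ and
\[
\dd A_s=\big(\sigma\phi+D(b+\sigma u^*)A_s\big)\,\dd s+\sum_{k=1}^d(D\sigma_k)A_s\,\dd W^k_s .
\]
Here $D$ is the spatial Jacobian, $\sigma_k$ is the $k$-th column of $\sigma$, and the coefficients are evaluated at $(X^{u^*}_s,s)$. For coefficients with bounded continuous spatial derivatives, \eqref{eq:tangent} is contained in \cite[Section 2.8]{Kry}. Our case follows by cutting off $b$ outside a large ball. Accordingly, $\partial_\phi C^u$ is understood as a limit in probability; it agrees with the almost sure derivative whenever that exists.

\begin{proposition}[{Robustness at $u^*$, \cite[Proposition 5.3]{NR}}]\label{prop:robust}
Let $v$ be any control.
\begin{enumerate}
\item The variance and log-variance estimators are robust at $u^*$.
\item The moment estimator is robust at $u^*$ exactly when $y_0=-\log\cZ$.
\item The sample cost has the derivative
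\[
\partial_\phi C^u\big|_{u=u^*}=-\int\big(Du^*(X^{u^*}_s,s)A_s\big)\cdot\dd W_s .
\]
Hence the derivative of the relative entropy estimator has variance $\frac1N\E\int|Du^*(X^{u^*}_s,s)A_s|^2\,\dd s$, provided that this quantity is finite.\footnote{The appeal to It\^o's isometry in \cite{NR} tacitly needs the same integrability. It holds whenever $Db$ is bounded.}
\item The cross-entropy estimator is not robust at $u^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
1.) Since $\Delta^{u^*,v}=-\log\cZ$, the samples at $u^*+\varepsilon\phi$ differ from a common constant by $O(\varepsilon)$. Their sample variance is $O(\varepsilon^2)$ almost surely.

3.) Subtracting \eqref{eq:cost} for $v=u^*$ from \eqref{eq:cost} for $v=u^*+\varepsilon\phi$ gives
\[
\frac{C^{u^*+\varepsilon\phi}-C^{u^*}}{\varepsilon}
=-\int\frac{u^*(X_s^{u^*+\varepsilon\phi},s)-u^*(X_s^{u^*},s)}{\varepsilon}\cdot\dd W_s
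+\frac\varepsilon2\int|\phi(X_s^{u^*+\varepsilon\phi},s)|^2\,\dd s .
\]
The last term is $O(\varepsilon)$. By \eqref{eq:tangent} and the continuity of $Du^*$, the first integrand tends to $Du^*(X^{u^*}_s,s)A_s$ in probability, uniformly in $s$. So the It\^o integrals converge in probability, and It\^o's isometry gives the variance.

2.) and 4.) By \eqref{eq:expansion} at $u=u^*$, the derivatives of the two summands are $-2(y_0+\log\cZ)G$ and $-Ge^{-\Delta^{v,v}}$. It suffices to find one $\phi$ for which $G$ takes both signs with positive probability. Let $\phi$ be the first unit vector. Then \eqref{eq:density} and \eqref{eq:expansion} give
\[
G=\frac T2+\log\frac{\dd\P^{u^*+\phi}}{\dd\Q}(X^v).
\]
For $v=u^*$ we have $G=W^1_T$, which takes both signs. As $\P^v$ and $\P^{u^*}$ are equivalent, $G$ does so for every $v$.
\end{proof}

\begin{remark}
The idea for item 1 is that of \cite{NR}. Our proof of item 3 is related to the `sticking the landing' device \cite{RWD}, \cite[Appendix B.1]{DE}, in which $\int u\cdot\dd W_s$ is added to the cost in order to remove the gradient noise at the optimum. Here that integral is used to compute the noise.
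\end{remark}

\subsection{Infinite batch size and tensorisation}

For completeness we include the two other principal results of \cite{NR} on loss functions. Their proofs, in Appendix \ref{app}, are condensed versions of the original ones.

\begin{proposition}[{Equal gradients, \cite[Proposition 4.3]{NR}}]\label{prop:gradients}
For every control $u$,
\[
\partial_\phi J(u)=\frac12\,\partial_\phi\Var(\Delta^{u,v})\Big|_{v=u}=\E\Big[\Delta^{u,u}\int\phi(X^u_s,s)\cdot\dd W_s\Big].
\]
\end{proposition}

In the next statement $\P\neq\Q$ and $\widetilde\P$ are arbitrary equivalent probability measures, $\rho=\dd\Q/\dd\P$, and moments refer to $\widetilde\P$. A divergence between $\P^{\otimes M}$ and $\Q^{\otimes M}$ is estimated from $N\ge2$ samples of $\widetilde\P^{\otimes M}$. The relative error $r_M$ is the standard deviation of the estimator divided by the divergence.

\begin{proposition}[{Tensorisation, cf.\ \cite[Proposition 5.7]{NR}}]\label{prop:tensor}
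\leavevmode
\begin{enumerate}
\item If $\log\rho$ has finite kurtosis $\kappa$, the sample variance of $\log\rho^{\otimes M}$ satisfies $Nr_M^2=3+\frac{\kappa-3}{M}-\frac{N-3}{N-1}$, which is bounded in $M$.
\item If $\rho\in L^4$, the sample variance of $\rho^{\otimes M}$ satisfies $r_M\ge q^{2M}/(4N)$, where $q=\|\rho\|_4/\|\rho\|_2>1$.
\item Let $(\mu,\nu)$ be $(\P,\Q)$ or $(\Q,\P)$. Put $\ell=\log(\dd\mu/\dd\nu)$ and $w=\dd\mu/\dd\widetilde\P$, and assume $w,w\ell\in L^2$. Let $K=\|w\|_2^2$, and let $m$ and $\tau^2$ be the mean and variance of $\ell$ under $K^{-1}w^2\,\dd\widetilde\P$. The sample mean of $(\prod_iw_i)(\sum_i\ell_i)$, which estimates $\KL(\mu^{\otimes M}|\nu^{\otimes M})$, satisfies
\[
Nr_M^2=K^M\,\frac{m^2+\tau^2/M}{\KL(\mu|\nu)^2}-1 .
\]
This is bounded in $M$ if $\widetilde\P=\mu$, and grows exponentially otherwise.
\end{enumerate}
\end{proposition}

\begin{remark}
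The exact formula shows that the bound $r_M\ge aK^{M/2}$, stated in \cite{NR} for the cross-entropy, needs a further factor $M^{-1/2}$ in the degenerate cases $m=0$ and $K=1$.
\end{remark}

\section{Conclusion and outlook}

The residual of a control is, up to a constant, its log-density with respect to the target measure. The PDE makes the residual of $u^*$ constant along the uncontrolled dynamics, and the remaining assertions of Theorem \ref{thm:main} express the same fact along other dynamics. The invertibility of $\sigma$ entered once, to recover the noise from the trajectory. For degenerate diffusions the converse fails as stated: if $\cW=0$, any control with $\sigma u=0$ generates $\Q$, but its residual need not be constant. A version of \eqref{eq:criterion} on the space of driving noises would be the natural substitute in that setting.

\appendix
\section{Proofs for Section \ref{sec:losses}}
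\label{app}

\begin{proof}[Proof of Proposition \ref{prop:gradients}]
The variable $\Delta^{u,v}$ has all moments, because $\Delta^{u^*,v}$ is constant and $\cW$ cancels in $\Delta^{u,v}-\Delta^{u^*,v}$. By \eqref{eq:expansion}, $\Var(\Delta^{u+\varepsilon\phi,v})$ is a polynomial in $\varepsilon$ with linear coefficient $2\operatorname{Cov}(\Delta^{u,v},G)$. For $v=u$ we have $G=\int\phi\cdot\dd W_s$, which is centred, so this coefficient is $2\E[\Delta^{u,u}G]$.

By Lemma \ref{lem:density}, $\Delta^{u',v}$ is the same function of $X^v$ for all $v$. Hence, with $u'=u+\varepsilon\phi$,
\[
J(u')=\E\big[\Delta^{u',u'}\big]=\E\big[e^{\Delta^{u',u}-\Delta^{u,u}}\,\Delta^{u',u}\big].
\]
Since $\phi$ is bounded, $G$ has all exponential moments, and we may differentiate under the expectation using \eqref{eq:expansion}. The result is $\E[G\Delta^{u,u}]+\E[G]=\E[G\Delta^{u,u}]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tensor}]
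The unbiased sample variance of a variable with central moments $\mu_2,\mu_4$ has variance $\frac1N\big(\mu_4-\frac{N-3}{N-1}\mu_2^2\big)$ \cite{Cho}. In items 1 and 2 this gives $Nr_M^2=\kappa_M-\frac{N-3}{N-1}$, where $\kappa_M=\mu_4/\mu_2^2\ge1$ is the kurtosis of the sampled variable.

1.) Cumulants of independent summands add, so $\kappa_M=3+(\kappa-3)/M$.

2.) The triangle inequality in $L^4$ gives $\kappa_M^{1/4}\ge(\|\rho\|_4^M-\|\rho\|_1^M)/\|\rho\|_2^M\ge q^M-1$. Using $\kappa_M\ge1$, we obtain $2\kappa_M^{1/4}\ge q^M$ and $Nr_M^2\ge\kappa_M/N$, which together give the bound. We have $q>1$ because $\rho$ is not constant.

3.) One sample has mean $M\KL(\mu|\nu)$. Its second moment is $K^M(M^2m^2+M\tau^2)$, since the $\ell_i$ are independent under the $M$-fold product of $K^{-1}w^2\,\dd\widetilde\P$. This proves the formula. Finally, $m^2+\tau^2>0$ because $\mu\ne\nu$, and $K\ge1$ with equality exactly when $\widetilde\P=\mu$.
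\end{proof}

\end{document}
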